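\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{question}{Question}
\newtheorem{remark}{Remark}
\newtheorem{onlineproblem}{Online Learning Problem}

\title{Online Learning for Dynamic $k$-Clustering\\ without Fractional Centers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \textit{Dynamic $k$-Clustering}, a learner repeatedly places $k$ centers in
a metric space and then pays the $p$-norm of the distances from at most $r$
newly revealed clients to these centers. Fotakis, Piliouras and Skoulakis
proved that $\min(6k,4r)$-regret is achievable in polynomial time. Their proof
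uses a convex program for the connection cost, its dual, and the dependent
rounding of Charikar and Li. We give a short self-contained proof that uses
none of these and yields $\min(2k+2,4r)$-regret. The learner runs gradient
descent on a vector of target distances, and meets the targets by a greedy scan
or by a short random walk of swaps.
\end{abstract}

\section{Introduction}\label{s:intro}

A \textit{clustering problem} asks for $k$ centers that lie close to a given
set of clients. Measuring the clients' distances in the $p$-norm gives
$k$-median for $p=1$ and $k$-center for $p=\infty$. When the clients change
unpredictably, the centers have to be chosen from past observations alone.
Fotakis, Piliouras and Skoulakis~\cite{FPS21} modeled this situation as follows.

\begin{onlineproblem}[Dynamic $k$-Clustering]
Fix a finite metric space $(V,d)$ and $p\in[1,\infty]$. In round $t=1,\dots,T$:
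\begin{enumerate}
\item The learner commits to a set $F_t\subseteq V$ of $k$ centers.
\item A set $R_t\subseteq V$ of clients is revealed.
\item The learner pays $C_{R_t}(F_t)$, the $p$-norm of
$(d(j,F_t))_{j\in R_t}$, where $d(j,F)=\min_{i\in F}d(j,i)$.
\end{enumerate}
\end{onlineproblem}

An algorithm is \textit{$\alpha$-regret} if it pays at most $\alpha$ times the
cost of the best fixed centers, plus a term sublinear in $T$. The main theorem
of~\cite{FPS21} gives $\min(6k,4r)$-regret in polynomial time, where
$r=\max_t|R_t|$.

\medskip\noindent\textbf{The Existing Proof.}
The learner of~\cite{FPS21} opens centers fractionally. The fractional cost is
the value of a convex program, whose subgradients are found by deriving and
solving the dual. A greedy rounding then gives the factor $6k$. The factor $4r$
rests on a theorem of Charikar and Li~\cite{CL12}, whose proof needs filtering,
bundling, a matching of the bundles, and an analysis of correlated sampling.

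\begin{question}
Is there a short proof of the $\min(6k,4r)$ bound that needs neither fractional
centers nor a rounding theorem for $k$-median?
\end{question}

\noindent\textbf{Our Contribution and Techniques.}
We give such a proof. Our learner keeps a number $z_j$ for each point $j$, the
distance at which it aims to serve $j$. As a function of $z$, the cost of a
round is just the $p$-norm of some of the coordinates, so gradient descent
applies directly (Section~\ref{s:relaxed}).

The targets $z$ may be impossible to meet. We therefore let the rounding scheme
project $z$ onto convex sets that contain the distance vectors of all genuine
solutions. This does not affect the analysis of gradient descent, and the
projections we use only raise targets.

In Section~\ref{s:det}, a greedy scan either meets the targets within a factor
$2k+2$, or finds $k+1$ far-apart points. In the second case the pigeonhole
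principle supplies a halfspace to project onto. In Section~\ref{s:rand} we take
a random walk that exchanges at most two centers per step. Before each step we
project $z$ onto the set of targets for which some random exchange moves every
point's expected distance a $1/k$ fraction of the way to $4z_j$, or lower.
After $O(k\log T)$ steps the targets are met in expectation within a factor
$4$, up to a small additive error.

Beyond elementary convexity, the only result we use without proof is that
convex quadratic programs can be solved in polynomial time, and it is needed
only for the running time. These programs make our rounds slower than those
of~\cite{FPS21}, though still polynomial.

\medskip\noindent\textbf{Related Work.}
Hebbar, Ge, Kumar and Panigrahi~\cite{HGKP26} study a variant with $p=1$ in
which the metric is revealed gradually. They also learn fractional centers and
round them, and the constant $2k+2$ already appears in their deterministic
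rounding.

Our outer loop is online gradient descent~\cite{Z03} with \textit{infeasible
projections}. This idea is due to Kakade, Kalai and Ligett~\cite{KKL09} and was
developed by Garber~\cite{G17} and by Hazan, Hu, Li and Li~\cite{HHLL18}. These
works turn approximation algorithms for linear objectives into online
algorithms. For $p=1$ the cost is linear in the vector of distances, so
combining them with a $k$-median algorithm is another route to $O(r)$-regret.
The first two reductions make $\mathrm{poly}(T)$ oracle calls per round. The
third needs only logarithmically many, by running a center-of-gravity
cutting-plane method and then computing a convex decomposition. Our random walk
replaces this inner machinery. To our knowledge the walk is new, as is the use
of the pigeonhole halfspace inside gradient descent.

The two combinatorial ingredients are classical, and we prove both in full. The
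greedy scan goes back to Plesn\'ik~\cite{P87}. Harris, Li, Pensyl, Srinivasan
and Trinh~\cite[Section~6]{HLPST18} use a similar scan to turn a distribution
over solutions into a single solution. Lemma~\ref{l:swap} is the analysis by
Gupta and Tangwongsan~\cite[Section~2.4]{GT08} of the local search of Arya et
al.~\cite{AGKMMP04}, stated for one client at a time. That such inequalities
force rapid convergence of the total cost is also
known~\cite[Appendix~B]{FKS18}, and Benad\`e, Das and Lavastida~\cite{BDL26}
use local search in this spirit for stochastic bandits. Our clients are
adversarial, so we need convergence at all points simultaneously.

\section{Preliminaries and Our Results}\label{s:prelim}

Let $n=|V|\ge k$ and let $D>0$ be the diameter of $V$. As in~\cite{FPS21}, the
horizon $T$ is known. We set $\eta=D/\sqrt T$ throughout.

A \textit{placement} is a list of $k$ points of $V$, with repetitions allowed.
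To play a placement, the learner extends it to $k$ distinct points, which can
only lower the cost. The \textit{distance vector} of a placement $F$ is
$\delta_F=(d(j,F))_{j\in V}$. For $z\in\R^V$ we write $\|z\|_R$ for the
$p$-norm of $(z_j)_{j\in R}$, so that $C_R(F)=\|\delta_F\|_R$. The Euclidean
norm is $\|\cdot\|_2$, and inequalities between vectors are coordinatewise.

\begin{definition}[\cite{FPS21}]
Let $\OPT=\min_O\sum_{t=1}^T C_{R_t}(O)$, where $O$ ranges over placements. An
algorithm is $\alpha$-regret if, for some $\beta<1$, its expected total cost on
every sequence $R_1,\dots,R_T$ is at most
$\alpha\cdot\OPT+\mathrm{poly}(n,D)\cdot T^\beta$.
\end{definition}

Below, \textit{polynomial time} means that each round takes time polynomial in
the size of the metric and in $\log T$. We present the algorithms in exact
arithmetic. Appendix~\ref{app:precision} checks that finite precision changes
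the additive terms only by a constant factor.

\begin{theorem}\label{t:det}
Dynamic $k$-Clustering has a deterministic polynomial-time algorithm with
\[\sum_{t=1}^T C_{R_t}(F_t)\le(2k+2)\bigl(\OPT+2nD\sqrt T\bigr).\]
\end{theorem}

\begin{theorem}\label{t:rand}
Dynamic $k$-Clustering has a randomized polynomial-time algorithm with
\[\sum_{t=1}^T \E[C_{R_t}(F_t)]\le 4r\bigl(\OPT+2nD\sqrt T\bigr).\]
\end{theorem}

The two algorithms differ only in their rounding schemes, and switching once
from one scheme to the other gives the main theorem.

\begin{theorem}\label{t:main}
For every $p\in[1,\infty]$, Dynamic $k$-Clustering has a polynomial-time
algorithm that does not need to know $r$ and satisfies
\[\sum_{t=1}^T \E[C_{R_t}(F_t)]\le\min(2k+2,\,4r)\cdot\OPT+9knD\sqrt T.\]
In particular, it is $\min(6k,4r)$-regret.
\end{theorem}

Theorems~\ref{t:det} and~\ref{t:main} imply Theorems~2, 4 and~5
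of~\cite{FPS21}, where the additive term is $O(knD\sqrt{T\log n})$.

\section{Relaxed Dynamic $k$-Clustering}\label{s:relaxed}

In the relaxed problem the learner announces targets $z_t\in\R^V$ and pays
$\|z_t\|_{R_t}$. Before the announcement, a rounding scheme may alter the
targets in the following way.

\begin{definition}[Correction]
A set $K\subseteq\R^V$ is \emph{valid} if it is closed and convex, contains
$\delta_O$ for every placement $O$, and is upward closed (if $v\in K$ and
$v'\ge v$, then $v'\in K$). A \emph{correction} replaces $z$ by its Euclidean
projection onto a valid set.
\end{definition}

\begin{lemma}\label{l:corr}
A correction decreases no coordinate of $z$, and does not increase
$\|z-\delta_O\|_2$ for any placement $O$.
\end{lemma}

By H\"older's inequality and its equality case, there is $g_t\in[-1,1]^V$ with
\begin{equation}\label{eq:grad}
\langle g_t,z_t\rangle=\|z_t\|_{R_t}
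\qquad\text{and}\qquad
\langle g_t,v\rangle\le\|v\|_{R_t}\quad\text{for all }v\in\R^V.
\end{equation}
If $\|z_t\|_{R_t}=0$, take $g_t=0$. Otherwise, for $p<\infty$ take
$g_{t,j}=\mathrm{sign}(z_{t,j})\,(|z_{t,j}|/\|z_t\|_{R_t})^{p-1}$ for
$j\in R_t$, and for $p=\infty$ take $g_{t,j}=\mathrm{sign}(z_{t,j})$ for one
$j\in R_t$ maximizing $|z_{t,j}|$. All other entries are zero.

\begin{algorithm}[H]
\caption{Gradient descent on the targets}\label{alg:learn}
\begin{algorithmic}[1]
\State $z\gets(D,\dots,D)$.
\For{$t=1,\dots,T$}
\State Run a rounding scheme, which applies corrections to $z$ and returns a
placement $F_t$.
\State Set $z_t\gets z$, play $F_t$, and observe $R_t$.
\State $z\gets z_t-\eta g_t$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{l:learn}
Whatever corrections are made, every run of Algorithm~\ref{alg:learn} satisfies
\[\sum_{t=1}^T\|z_t\|_{R_t}\le\OPT+nD\sqrt T.\]
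\end{lemma}

Both lemmas are proved in Appendix~\ref{app:relaxed}.

\section{A $(2k+2)$-Regret Deterministic Online Learning Algorithm}\label{s:det}

The deterministic scheme serves the most demanding points first. If it runs out
of centers, the points it has selected show that the targets are too low. We
use the convention $d(j,\emptyset)=\infty$.

\begin{algorithm}[H]
\caption{Deterministic rounding by a greedy scan}\label{alg:det}
\begin{algorithmic}[1]
\Loop
\State Set $\rho_j\gets2\max(z_j,\eta)$ for all $j\in V$, and
$F\gets\emptyset$.
\State Scan the points $j$ in nondecreasing order of $\rho_j$, adding $j$ to
$F$ if $d(j,F)>(k+1)\rho_j$.
\State If $|F|\le k$, return $F$.
\State Choose $S\subseteq F$ with $|S|=k+1$ and project $z$ onto
$H=\{v:\sum_{j\in S}v_j/\rho_j\ge k+1\}$.
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{l:det}
Every projection in Algorithm~\ref{alg:det} is a correction, and there are at
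most $n\log_2T$ of them. The returned $F$ and the final $z$ satisfy
\[d(j,F)\le(2k+2)(|z_j|+\eta)\qquad\text{for all }j\in V.\]
\end{lemma}

The proof is in Appendix~\ref{app:det}.

\begin{proof}[Proof of Theorem~\ref{t:det}]
Run Algorithm~\ref{alg:learn} with Algorithm~\ref{alg:det} as its rounding
scheme. By Lemma~\ref{l:det} and the triangle inequality for the $p$-norm,
\begin{equation}\label{eq:det}
C_{R_t}(F_t)\le(2k+2)\bigl(\|z_t\|_{R_t}+n\eta\bigr).
\end{equation}
Sum over $t$, and use Lemma~\ref{l:learn} and $n\eta T=nD\sqrt T$.
\end{proof}

\begin{remark}\label{r:opt}
Setting $\rho_j=\max(z_j,0)+\eta$ instead improves the factor in
Theorem~\ref{t:det} to $k+1$, at the price of up to $n\sqrt T$ corrections per
round (Appendix~\ref{app:det}). No deterministic algorithm has a smaller
factor~\cite[Theorem~3]{FPS21}.
\end{remark}

\section{A $4r$-Regret Randomized Online Learning Algorithm}\label{s:rand}

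A \textit{neighbor} of a placement $F$ is a placement that differs from $F$ in
at most two entries. There are at most $k^2n^2$ neighbors, including $F$
itself. Let $K(F)$ be the set of $v\in\R^V$ for which some distribution $\mu$
on the neighbors of $F$ satisfies
\begin{equation}\label{eq:step}
\E_{F'\sim\mu}[\delta_{F'}]\le\Bigl(1-\frac1k\Bigr)\delta_F+\frac4k\,v.
\end{equation}

\begin{lemma}[Swap Lemma]\label{l:swap}
For every placement $F$, the set $K(F)$ is valid.
\end{lemma}

\begin{algorithm}[H]
\caption{Randomized rounding by a walk of swaps}\label{alg:rand}
\begin{algorithmic}[1]
\State Let $F$ be any placement.
\For{$\ell=1,\dots,L$, where $L=\lceil k\ln T\rceil$}
\State Project $z$ onto $K(F)$, and let $\mu$ satisfy~\eqref{eq:step} for the
new vector $v=z$.
\State Replace $F$ by a sample from $\mu$.
\EndFor
\State Return $F$.
\end{algorithmic}
\end{algorithm}

Step~3 minimizes $\|v-z\|_2^2$ over vectors $v$ and distributions $\mu$ subject
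to the linear constraints~\eqref{eq:step}. This is a convex quadratic program
in at most $n+k^2n^2$ variables. Such programs, with rational data, can be
solved exactly in time polynomial in their encoding length~\cite{KTK80}.

\begin{lemma}\label{l:rand}
For any initial targets, the placement $F$ returned by Algorithm~\ref{alg:rand}
and the final (random) vector $z$ satisfy
\[\E[d(j,F)]\le4\,\E|z_j|+\eta\qquad\text{for all }j\in V.\]
\end{lemma}

Lemmas~\ref{l:swap} and~\ref{l:rand} are proved in Appendix~\ref{app:rand}. The
two remaining theorems follow.

\begin{proof}[Proof of Theorem~\ref{t:rand}]
Run Algorithm~\ref{alg:learn} with Algorithm~\ref{alg:rand}, whose projections
are corrections by Lemma~\ref{l:swap}. The $p$-norm is at most the $1$-norm,
and $|z_{t,j}|\le\|z_t\|_{R_t}$ for $j\in R_t$. So Lemma~\ref{l:rand}, applied
conditionally on the earlier rounds, gives
\begin{equation}\label{eq:rand}
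\E[C_{R_t}(F_t)]\le\sum_{j\in R_t}\E[d(j,F_t)]
\le4|R_t|\bigl(\E\|z_t\|_{R_t}+\eta\bigr).
\end{equation}
Use $|R_t|\le r$, sum over $t$, and apply Lemma~\ref{l:learn}, which holds on
every run.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Let $\alpha=\min(2k+2,4r)$, and let $\tau$ be the first round with
$4|R_\tau|>2k+2$, or $\tau=\infty$ if there is none. Run
Algorithm~\ref{alg:learn}, rounding with Algorithm~\ref{alg:rand} up to and
including round $\tau$, and with Algorithm~\ref{alg:det} afterwards.

If $t<\tau$ then $4|R_t|\le\alpha$, and if $t>\tau$ then $2k+2=\alpha$.
By~\eqref{eq:det} and~\eqref{eq:rand}, every round $t\ne\tau$ therefore has
expected cost at most $\alpha(\E\|z_t\|_{R_t}+n\eta)$. Round $\tau$ costs at
most $nD$. By Lemma~\ref{l:learn} and $\alpha\le4k$, the total is at most
\[\alpha\bigl(\OPT+2nD\sqrt T\bigr)+nD\le\alpha\cdot\OPT+9knD\sqrt T.\qedhere\]
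\end{proof}

\begin{remark}
These proofs only need $R_t$ to be independent of the coins tossed in round
$t$, given the earlier rounds. They therefore also cover an adversary that
reacts to $F_1,\dots,F_{t-1}$ and sends at most $r$ clients per round, with
$\E[\OPT]$ in place of $\OPT$.
\end{remark}

\section{Conclusion}

The $\min(6k,4r)$-regret bound follows from gradient descent on target
distances and two elementary facts about placements: a pigeonhole inequality
and a swap inequality. The random walk uses the metric only through the swap
inequality and the bound $D$ on distances. It would be interesting to apply it
to other problems whose local search analysis holds coordinate by coordinate.

\appendix
\section*{Appendix}

\section{Omitted Proofs of Section~\ref{s:relaxed}}\label{app:relaxed}

\begin{proof}[Proof of Lemma~\ref{l:corr}]
Let $z'$ be the projection of $z$ onto a valid set $K$. If $z'_j<z_j$, then
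raising $z'_j$ to $z_j$ would give a point of $K$ closer to $z$. Hence
$z'\ge z$. Since $K$ is convex and contains $\delta_O$, we have
$\langle z-z',\delta_O-z'\rangle\le0$, and so
$\|z'-\delta_O\|_2\le\|z-\delta_O\|_2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:learn}]
Let $O$ attain $\OPT$, and let $\Phi_t$ be the value of $\|z-\delta_O\|_2^2$
after $t$ rounds. Then $\Phi_0\le nD^2$. By Lemma~\ref{l:corr}
and~\eqref{eq:grad},
\begin{align*}
\Phi_t&=\|z_t-\delta_O\|_2^2-2\eta\langle g_t,z_t-\delta_O\rangle
+\eta^2\|g_t\|_2^2\\
&\le\Phi_{t-1}-2\eta\bigl(\|z_t\|_{R_t}-C_{R_t}(O)\bigr)+n\eta^2.
\end{align*}
Summing over $t$ and using $\Phi_T\ge0$ gives
\[\sum_{t=1}^T\|z_t\|_{R_t}-\OPT\le\frac{nD^2}{2\eta}+\frac{n\eta T}{2}
=nD\sqrt T.\qedhere\]
\end{proof}

\section{Omitted Proofs of Section~\ref{s:det}}\label{app:det}

\begin{proof}[Proof of Lemma~\ref{l:det}]
After a scan, every $j$ has $d(j,F)\le(k+1)\rho_j\le(2k+2)(|z_j|+\eta)$. This
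proves the distance bound. By the order of the scan, distinct $i,j\in S$
satisfy
\begin{equation}\label{eq:far}
d(i,j)>(k+1)\max(\rho_i,\rho_j).
\end{equation}
In any placement $O$, two of the $k+1$ points of $S$, say $i$ and $j$, have a
common nearest center. Then
\[\frac{d(i,O)}{\rho_i}+\frac{d(j,O)}{\rho_j}
\ge\frac{d(i,j)}{\max(\rho_i,\rho_j)}>k+1,\]
so $\delta_O\in H$. As $H$ is a closed halfspace with nonnegative
coefficients, it is valid.

After the projection onto $H$, some $j\in S$ has $z_j\ge\rho_j$, so this
$\rho_j$ at least doubles. By~\eqref{eq:far} it was smaller than $D$ before
doubling. Each $\rho_j$ is at least $2\eta$ and, by Lemma~\ref{l:corr}, never
decreases during the loop. Thus each point plays this role at most
$\log_2(D/\eta)\le\log_2T$ times.
\end{proof}

\begin{proof}[Proof of Remark~\ref{r:opt}]
With $\rho_j=\max(z_j,0)+\eta$, the scan gives $d(j,F)\le(k+1)(|z_j|+\eta)$,
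and $H$ is valid as before. Each correction now raises some $\rho_j<D$ by at
least $\eta$, so there are at most $nD/\eta=n\sqrt T$ of them. The proof of
Theorem~\ref{t:det} then applies with $k+1$ in place of $2k+2$.
\end{proof}

\section{Omitted Proofs of Section~\ref{s:rand}}\label{app:rand}

\begin{proof}[Proof of Lemma~\ref{l:swap}]
The set $K(F)$ is the sum of a polytope and the nonnegative orthant, so it is
closed, convex and upward closed. Given a placement $O$, we construct a random
neighbor $F'$ that satisfies~\eqref{eq:step} with $v=\delta_O$, using the test
swaps of~\cite{GT08}. The $2k$ entries of $F$ and $O$ count as different
centers even if their locations coincide.

Assign each center $o$ of $O$ to a nearest center $\pi(o)$ of $F$. Call a
center of $F$ \textit{free} if nothing is assigned to it. For each center of
$F$ with $m\ge1$ assigned centers, form a \textit{block} consisting of that
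center, the $m$ assigned centers, and $m-1$ free centers. Both lists have
length $k$, so there are exactly enough free centers to make the blocks
disjoint.

Choose a center of $O$ uniformly at random, and let $m$ be the number of
centers of $O$ in its block.
\begin{itemize}
\item If $m\le2$, then with probability $1/m$ replace the block's $m$ centers
of $F$ by its $m$ centers of $O$. Otherwise do nothing.
\item If $m\ge3$, replace a uniformly random free center of the block by the
chosen center.
\end{itemize}
Each center of $O$ enters with probability exactly $1/k$. Each center of $F$
leaves with probability at most $3/(2k)$, because $m/(m-1)\le3/2$ for $m\ge3$.
Finally, $\pi(o)$ is not free, so it leaves only if $o$ enters.

Fix $j\in V$. Let $f$ and $o$ be its nearest centers in $F$ and $O$, at
distances $a$ and $b$ respectively. If $o$ enters, then $d(j,F')\le b$. If $o$
does not enter and $f$ stays, then $d(j,F')\le a$. If $o$ does not enter and
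$f$ leaves, then $\pi(o)$ stays, and
\[d(j,F')\le b+d(o,\pi(o))\le b+d(o,f)\le a+2b.\]
Therefore
\[\E[d(j,F')]\le a+\frac1k(b-a)+\frac3{2k}\cdot2b
=\Bigl(1-\frac1k\Bigr)a+\frac4k\,b.\qedhere\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:rand}]
Let $F^\ell$ and $z^\ell$ be the placement and the targets after $\ell$
iterations. By Lemmas~\ref{l:corr} and~\ref{l:swap} the targets only rise, so
$z^\ell_j\le|z^L_j|$ on every run. Taking expectations in~\eqref{eq:step} gives
\[\E[d(j,F^\ell)]\le\Bigl(1-\frac1k\Bigr)\E[d(j,F^{\ell-1})]
+\frac4k\,\E|z^L_j|.\]
Thus $x_\ell=\E[d(j,F^\ell)]-4\,\E|z^L_j|$ satisfies
$x_\ell\le(1-1/k)\,x_{\ell-1}$ and $x_0\le D$. It follows that
$x_L\le De^{-L/k}\le D/T\le\eta$.
\end{proof}

\section{Finite Precision}\label{app:precision}

Let the distances be rational, and let $p$ be a fixed rational or $\infty$. By
adding empty rounds we may assume that $T$ is a square, so that $\eta$ is
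rational. Let $M=O(nT\log(2T))$ be an integer upper bound on the total number
of corrections and gradient steps, and put $\varepsilon=D/(6M\sqrt T)$.

We keep all coordinates of $z$ at multiples of $\varepsilon$, by rounding up
after each correction and by computing each gradient step to within
$\varepsilon$ per coordinate. A rounded correction still lowers no coordinate
and still lands in the valid set. So the bounds of Lemmas~\ref{l:det}
and~\ref{l:rand} are unchanged.

Each rounding moves $z$ by at most $\varepsilon\sqrt n$. Hence, at all times,
\[\|z-\delta_O\|_2\le\sqrt n\,(D+\eta T+M\varepsilon)\le3D\sqrt{nT}.\]
In particular, $z$ always has polynomial encoding length. Moreover, each
rounding increases $\|z-\delta_O\|_2^2$ by at most $6nD\sqrt T\,\varepsilon$,
for a total of at most $nD^2$. This adds at most $nD\sqrt T/2$ to the bound of
Lemma~\ref{l:learn}. Finally, each distribution $\mu$ is rational with
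polynomial encoding length, so it can be sampled exactly from fair coins in
expected polynomial time.

\end{document}
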